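\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathop{\bf E{}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\softmax}{\mathop{\mathrm{softmax}}}

\title{When is it enough to represent the fixed point?\\
Annealing policy gradient and Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a fixed point of entropy regularized reinforcement learning, the log-policy
is an advantage function. Methods that combine policy gradient with Q-learning,
such as PGQL, rely on an architecture that can represent this fixed point. We
ask when that ability is enough for efficient learning in a discounted problem.
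Suppose a general policy head and a linear value head represent the maximum
entropy solution at every temperature down to the target. We show that an
annealed combination of on-policy returns and off-policy one-step updates then
finds a near-optimal policy with polynomially many samples and regression
updates. Nothing is assumed about the values of other policies, Bellman
completeness, or density ratios. It suffices that the start states cover the
value features, or that the agent can return to states it has seen. We then
show that omitting one range of temperatures, of ratio $32$, can make the
problem exponentially hard, even with two actions, a simulator, and exactly
linear optimal Q-values. In the same hard problems, A3C and PGQL have a
representable fixed point at every temperature. An assumption that suffices for
one form of entropy regularization is therefore insufficient for the other.
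\end{abstract}

\section{Introduction}

An agent with a large state space must store its policy and values in a function
approximator. The least one can ask of the approximator is that it be able to
express the solution being sought. This condition, called realizability, is
enough in supervised learning. Most guarantees in reinforcement learning need
much more. Analyses of Q-learning ask that the function class be closed under
the Bellman operator. Analyses of policy gradient ask that it contain the values
of all the policies that the algorithm might try.

\citet{pgql} observed that at a fixed point of entropy regularized policy
gradient, the action preferences are the Q-values divided by the temperature, up
to a constant in each state. One network can therefore be trained on both
on-policy returns and off-policy Bellman targets, and this is their algorithm
PGQL. Their guarantees are tabular. Beyond that case, their argument is that a
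good architecture may satisfy the fixed point equation approximately, and that
fixed points at low temperature are nearly optimal. This leaves open whether a
fixed point that can be represented can also be learned.

In this paper we show that the answer depends on which temperatures are
represented and on where the entropy is placed. We first put the entropy in the
return, and assume that the solutions are represented from infinite temperature
down to the target. A variant of PGQL then learns a near-optimal policy at
polynomial cost (Theorems~\ref{t-main} and~\ref{t-reset}). The assumption does
not restrict the environment: every Markov decision process has a small set of
features that satisfies it (Proposition~\ref{p-small}). We then construct
two-action problems that need exponentially many samples, although every
temperature outside one window is represented, including zero
(Theorem~\ref{t-lower}). When the entropy is placed only in the actor, as in A3C
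and the original PGQL, the fixed points of these problems can jump over the
window. Representing one of them at every temperature is thus not enough.

\subsection{Prior work}

The entropy bonus of A3C \citep{a3c} and PGQL acts on the policy but is not
counted by the critic. Its relation to the maximum entropy objective is
discussed by \citet{nachum}, \citet{schulman} and \citet{neu}, and \citet{asadi}
showed that the associated Boltzmann operator can have several fixed points.
\citet{ahmed} gave empirical evidence that entropy smooths the objective of
policy optimization. For policy gradient with function approximation see
\citet{agarwal}, \citet{bhandari} and, with entropy, \citet{chen}. The standard
global guarantees there bound the approximation error at the iterates of the
algorithm, or assume closure under policy improvement. Efficient planning with
linear features is known when the values of all policies are linear
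\citep{lattimore,yin}. Learning with only a policy class is studied by
\citet{kls} and \citet{li}. When only optimal values are realizable, polynomial
sample bounds are known under density ratio conditions \citep{xie,mfr}, or for
linear state values with a constant number of actions \citep{tensorplan}.

The closest positive results are for a finite horizon with resets. \citet{du}
assume linear optimal Q-values with an action gap. \citet{fmr} replace the gap
by regularization, at a single temperature. Both work backwards from the last
time step, which a discounted problem does not have, and
Theorem~\ref{t-lower} shows that a single temperature is then insufficient. Like
\citet{fmr}, we use the known fact that regularized values are insensitive, to
first order, to errors in the policy \citep{grill,mei,cen}. Following a path of
regularized problems is the idea behind interior point methods. We take the use
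of online learning against distribution shift from \citet{ross}, and the buffer
argument of \S\ref{s-reset} from \citet{yin}.

Exponential lower bounds for linear optimal Q-values were proved with
exponentially many actions by \citet{weisz21} and \citet{wang}, and with
polynomially many by \citet{weisz22}. The last paper leaves open the case of a
constant number of actions and stochastic transitions. Theorem~\ref{t-lower}
settles that case for discounted problems. We borrow from it the idea of hiding
a vertex of the hypercube and paying out only nearby. Our dynamics resemble a
\citet{hopfield} network, and are smoothed by a random payoff that makes the
value quadratic at all low temperatures at once.

\section{Reinforcement learning}

We consider a Markov decision process (MDP) with an arbitrary state space,
$A\ge2$ actions, transition kernel $P$, and rewards in $[-1,1]$ with mean
$r(s,a)$. The discount factor is $\gamma<1$, and $h=1/(1-\gamma)$. We write
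$PU(s,a)$ for the mean of $U$ at the next state. The values of a policy are
$V^\pi$ and $Q^\pi$, the optimal Q-values are $Q^\star$, and $\T^\star$ is the
optimal Bellman operator. Episodes start from a distribution $\rho$. The
performance of $\pi$ is $J(\pi)=\E_\rho V^\pi$, with maximum $J^\star$. The
discounted state distribution $d^\pi$ is sampled by following $\pi$ from $\rho$
and stopping with probability $1-\gamma$ before each step. It is convenient to
work with the inverse temperature $\beta=1/\alpha$.

\subsection{Entropy in the actor}

With Q-learning weight $\eta\in[0,1]$, the tabular fixed points of PGQL
\citep[\S4.3]{pgql} are the pairs $(\pi,\tilde Q)$ with
\begin{equation}\label{e-pgql}
\pi(s,\cdot)=\softmax\big(\beta\tilde Q(s,\cdot)\big),\qquad
\tilde Q=(1-\eta)Q^\pi+\eta\T^\star\tilde Q .
\end{equation}
The case $\eta=0$ gives the fixed points of A3C.

\subsection{Entropy in the return}

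Let $H^\pi(s)$ be the entropy of $\pi$ at $s$. The maximum entropy value,
multiplied by $\beta$, is
\[
U^\pi_\beta(s)=\E\Big(\sum_{t\ge0}\gamma^t\big(\beta r_t+H^\pi(s_t)-\log A\big)
\Bigm| s_0=s,\pi\Big).
\]
Its maximum $U_\beta$ over policies is the fixed point of a
$\gamma$-contraction, and is attained by a softmax policy $\pi_\beta$
\citep{nachum,schulman}:
\begin{equation}\label{e-soft}
W_\beta=\beta r+\gamma PU_\beta,\qquad
U_\beta(s)=\log\frac1A\sum_a e^{W_\beta(s,a)},\qquad
\pi_\beta=\frac1A e^{W_\beta-U_\beta}.
\end{equation}
Directly from the definition,
\begin{equation}\label{e-basic}
U_0=0,\qquad |U_\beta-U_{\beta'}|\le h|\beta-\beta'|,\qquad
\beta V^\pi-h\log A\le U_\beta^\pi\le\beta V^\pi .
\end{equation}
We call $\Reg_\beta(\pi)=\E_\rho(U_\beta-U_\beta^\pi)$ the regret of $\pi$. For a
policy drawn at random at the start of each episode, values and regret are
averaged over the draw.

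\section{Representing the regularized fixed points}

In this section we recall why the regret is of second order in the error of the
action preferences. We then state our assumption on the architecture, and show
that every MDP admits a small architecture that satisfies it.

\subsection{Second order errors}

For a function $f$ of state and action, let $\|f\|_s^2=\frac1A\sum_af(s,a)^2$.
Let $f^\circ$ be $f$ minus its average over the actions at each state, and call
$f$ \emph{centered} if $f=f^\circ$.

\begin{lemma}\label{l-second}
If $\pi=\softmax f$ with $f$ bounded, then
$\Reg_\beta(\pi)\le\frac{Ah}{4}\E_{s\sim d^\pi}\|f-W^\circ_\beta\|_s^2$.
\end{lemma}

\begin{proof}
By (\ref{e-soft}), $\beta r=U_\beta-\gamma PU_\beta+\log(A\pi_\beta)$.
Substituting in $U_\beta^\pi$ and telescoping gives
$\Reg_\beta(\pi)=h\E_{s\sim d^\pi}\KL(\pi(s,\cdot)\,\|\,\pi_\beta(s,\cdot))$.
At a fixed state let $x=W^\circ_\beta-f$. The divergence equals
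$\log\E_\pi e^x-\E_\pi x$. By Hoeffding's lemma this is at most
$(\max x-\min x)^2/8\le\frac14\sum_ax(a)^2$.
\end{proof}

The unregularized values in (\ref{e-pgql}) do not have this property. Perturbing
the preferences at a state by $x$ changes $\sum_a\pi(s,a)Q(s,a)$ at first order,
by the covariance of $Q$ and $x$ under $\pi$.

\subsection{Function approximation}

The architecture has two heads. The \emph{policy head} is a class $\F$ of
centered action preferences. The \emph{value head} is linear in features
$\psi(s)\in\mathbb R^d$. We say that the heads \emph{represent $\beta$ with
tolerance $\zeta$} if there are $f_\beta\in\F$ and $w_\beta\in\mathbb R^d$ with
\begin{equation}\label{e-rep}
|f_\beta-W_\beta^\circ|\le\zeta,\qquad
\big|\E\big(U_\beta(s')-\psi(s')^\top w_\beta\bigm|\psi(s')\big)\big|\le\zeta .
\end{equation}
The first bound must hold at all states and actions. The second must hold almost
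surely when $s'$ is drawn from $\rho$ or from any $P(\cdot\mid s,a)$. It says
that the value head is right on average given its own inputs, and it is implied
by the uniform bound
\begin{equation}\label{e-unif}
|U_\beta-\psi^\top w_\beta|\le\zeta .
\end{equation}

We access $\F$ through an online regression method. At step $t$ it proposes a
centered function $f_t$ and then receives an example $(s_t,a_t,y_t)$. We assume
that all $f_t$ and all $f\in\F$ are bounded by $B$, and that for every sequence
with $|y_t|\le B$,
\begin{equation}\label{e-online}
\sum_{t=1}^T(f_t(s_t,a_t)-y_t)^2\le\sum_{t=1}^T(f(s_t,a_t)-y_t)^2+L\sqrt T
\qquad\text{for all }f\in\F .
\end{equation}
For any finite class, exponentially weighted averaging gives
$L=O(B^2\sqrt{\log|\F|})$ \citep{cbl}. For a linear head
$f_\theta=\theta^\top\phi^\circ$, with $\theta$ in a ball on which
$\|\theta\|\|\phi^\circ\|\le B$, projected gradient descent gives $L=O(B^2)$
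\citep{zinkevich}.

\subsection{Every MDP has a small representation}

Condition (\ref{e-rep}) mentions only optimal regularized policies, and
(\ref{e-unif}) survives the addition of arbitrary features. Asking for it at all
temperatures costs few features, however many states there are.

\begin{proposition}\label{p-small}
For every MDP, every $\bar\beta>0$ and every $\zeta\le1/2$, there are features of
dimension $d=O((1+\bar\beta h^2)\log(1/\zeta))$ that satisfy (\ref{e-unif}) for
all $\beta\in[0,\bar\beta]$.
\end{proposition}

The proof is in appendix~\ref{a-small}. By (\ref{e-soft}), the features
$\phi=(r,P\psi)$ then give a linear policy head with tolerance $2\zeta$.

\section{Annealed PGQL}

We now give the algorithm and its guarantee. It differs from PGQL in three main
ways. The entropy is counted in the return, and the temperature is lowered
gradually. Also, each kind of data trains one head: one-step off-policy targets
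train the policy, and on-policy returns train the value.

\subsection{The update}

Fix a target $\bar\beta$, with $B\ge\bar\beta h+1$, and integers $K,T,n,\ell$. Set
$\hat U_0=0$. For $k=1,\ldots,K$, let $\beta_k=k\bar\beta/K$ and perform the
following two steps with $\beta=\beta_k$.

\paragraph{Off-policy step.}
Restart the regression method. For $t=1,\ldots,T$, let $\pi_t=\softmax f_t$ and
draw $s_t\sim d^{\pi_t}$. Take a uniformly random action $a_t$, observe $r_t$ and
$s_t'$, and give the regression method the target
$y_t=\beta r_t+\gamma\hat U_{k-1}(s_t')$. Let $\hat\pi_k$ be the policy that
follows one of $\pi_1,\ldots,\pi_T$, chosen uniformly for each episode.

\paragraph{On-policy step.}
Run $\hat\pi_k$ from $\rho$ for $n$ episodes of length $\ell$. For each one
record the start state $s_0$ and the return
$Z=\sum_{j<\ell}\gamma^j(\beta r_j+H^\pi(s_j)-\log A)$, where $\pi$ is the policy
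followed. Fit $\hat w$ by least squares regression of $Z$ on $\psi(s_0)$, and set
$\hat U_k=\psi^\top\hat w$.

\medskip
The output is $\hat\pi_K$. With gradient descent, the off-policy step has the
same mean as
\[
\Delta\theta\propto\big(\beta r+\gamma\hat U(s')-\hat U(s)-f_\theta(s,a)\big)
\nabla_\theta f_\theta(s,a),
\]
because $f_\theta$ is centered. This is the Q-learning update of PGQL on the
action preferences, with the value head in place of the maximum and with uniform
centering.

\subsection{Global guarantee}

We say that $\rho$ \emph{covers the value features with constant $\kappa$} if
$\Sigma=\E_\rho\psi\psi^\top$ is invertible and
$\psi(s)^\top\Sigma^{-1}\psi(s)\le\kappa$ for all $s$. This implies
$d\le\kappa$. It is a condition on one $d\times d$ matrix, and $\rho$ may give no
mass to most of the states that good policies visit. Put
\begin{equation}\label{e-const}
\nu=\frac1{18\kappa Ah},\qquad\zeta=\frac{\nu}{21\kappa},\qquad
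K=\lceil3h\bar\beta/\nu\rceil .
\end{equation}

\begin{theorem}\label{t-main}
Suppose that $\rho$ covers the value features with constant $\kappa$, and that
the heads represent $\beta_1,\ldots,\beta_K$ with tolerance $\zeta$. There are
$T,n,\ell$, polynomial in $\kappa$, $A$, $h$, $B$, $L$ and $\log(1/\delta)$, such
that with probability at least $1-\delta$,
\[
J(\hat\pi_K)\ge J^\star-\frac{1+h\log A}{\bar\beta}.
\]
\end{theorem}

Thus $\bar\beta=(1+h\log A)/\epsilon$ gives an $\epsilon$-optimal policy. The
algorithm takes $K(Th+n\ell)$ environment steps in expectation, and with a linear
policy head it runs in polynomial time. We analyze the two steps separately. In
both lemmas $\beta$ is one of the $\beta_k$, and $C$ is an absolute constant.

\begin{lemma}\label{l-policy}
Suppose that the off-policy step uses a function $\hat U$ with
$|P\hat U-PU_\beta|\le\nu$, and with $|\hat U(s')|\le\bar\beta h+1$ almost surely
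after every transition. If $T\ge C(L^2+B^4\log(2/\delta))/\nu^4$, then with
probability at least $1-\delta$ the resulting policy has regret at most
$3Ah\nu^2$.
\end{lemma}

\begin{proof}
The targets satisfy $|y_t|\le\bar\beta+\gamma(\bar\beta h+1)\le B$. Let
$g=(\beta r+\gamma P\hat U)^\circ$. Centering is an orthogonal projection, so
$\|g-W^\circ_\beta\|_s\le\nu$ and $\|g-f_\beta\|_s\le\nu+\zeta\le2\nu$ at every
state. Let
\[
X_t=(f_t(s_t,a_t)-y_t)^2-(f_\beta(s_t,a_t)-y_t)^2 .
\]
The action $a_t$ is uniform, and $f_t$ and $f_\beta$ are centered, so the mean of
$X_t$ given the past is
\[
\E_{s\sim d^{\pi_t}}\big(\|f_t-g\|_s^2-\|f_\beta-g\|_s^2\big).
\]
We have $|X_t|\le4B^2$, and $\sum_tX_t\le L\sqrt T$ by (\ref{e-online}). By
Azuma's inequality and the choice of $T$, these conditional means average to at
most $\nu^2$ with probability $1-\delta$. The average over $t$ of
$\E_{d^{\pi_t}}\|f_t-g\|_s^2$ is then at most $5\nu^2$. Hence the average of
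$\E_{d^{\pi_t}}\|f_t-W_\beta^\circ\|_s^2$ is at most $10\nu^2+2\nu^2$, and
Lemma~\ref{l-second} gives the result.
\end{proof}

No change of distribution was needed here. Each $\pi_t$ is tested on its own
states, and these are the only states that enter its regret.

\begin{lemma}\label{l-value}
Let $G=2h(\bar\beta+\log A)+1$. Suppose that the on-policy step uses a policy
$\hat\pi$ with regret at most $\Reg$, that $\gamma^\ell G\le\zeta$, and that
$n\ge CG^2\zeta^{-2}\log(2\kappa/\delta)$. Then with probability at least
$1-\delta$,
\begin{equation}\label{e-value}
|\psi(s)^\top(\hat w-w_\beta)|\le2\kappa(\Reg+3\zeta)\qquad\text{for all }s .
\end{equation}
\end{lemma}

\begin{proof}
Change coordinates so that $\Sigma=I$ and $\|\psi\|\le\sqrt\kappa$. At the start
state write
\[
Z-\psi^\top w_\beta=(Z-U_\beta^{\hat\pi})-(U_\beta-U_\beta^{\hat\pi})
+(U_\beta-\psi^\top w_\beta).
\]
Given $\psi$, the first and third terms have mean at most $\zeta$ in absolute
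value, by the choice of $\ell$ and by (\ref{e-rep}). The function
$U_\beta-U_\beta^{\hat\pi}$ is nonnegative, with mean at most $\Reg$. Therefore
$\|\E\psi(Z-\psi^\top w_\beta)\|\le\sqrt\kappa(\Reg+2\zeta)$.

By (\ref{e-basic}) and (\ref{e-rep}), $|\psi^\top w_\beta|\le\bar\beta h+\zeta$
almost surely, so $|Z-\psi^\top w_\beta|\le G$. Apply Hoeffding's inequality for
vectors \citep{pinelis} and the matrix Chernoff bound \citep{tropp}, noting that
$\zeta^{-2}\ge\kappa$. With probability $1-\delta$, the sample mean $b$ of
$\psi(Z-\psi^\top w_\beta)$ is within $\sqrt\kappa\,\zeta$ of its expectation, and
the sample mean $\hat\Sigma$ of $\psi\psi^\top$ satisfies
$\hat\Sigma\succeq I/2$. Then $\hat w-w_\beta=\hat\Sigma^{-1}b$ has norm at most
$2\sqrt\kappa(\Reg+3\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Apply each lemma with failure probability $\delta/(2K)$. We show by induction
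that
\[
|P\hat U_k-PU_{\beta_k}|\le2\nu/3,\qquad
|\hat U_k(s')|\le\bar\beta h+1\ \text{almost surely}.
\]
This holds for $k=0$ because $U_0=0$. If it holds for $k-1$, then by
(\ref{e-basic}) and (\ref{e-const}),
\[
|P\hat U_{k-1}-PU_{\beta_k}|\le2\nu/3+h\bar\beta/K\le\nu .
\]
Lemma~\ref{l-policy} gives $\Reg_{\beta_k}(\hat\pi_k)\le3Ah\nu^2=\nu/(6\kappa)$.
Lemma~\ref{l-value} then gives
$|\hat U_k-\psi^\top w_{\beta_k}|\le\nu/3+6\kappa\zeta$. Both claims follow from
(\ref{e-rep}), because $\nu/3+7\kappa\zeta=2\nu/3$.

In particular $\hat\pi_K$ has regret at most $1$. By (\ref{e-basic}),
\[
\bar\beta J(\hat\pi_K)\ge\E_\rho U_{\bar\beta}^{\hat\pi_K}
\ge\E_\rho U_{\bar\beta}-1\ge\bar\beta J^\star-h\log A-1 .\qedhere
\]
\end{proof}

In words, the off-policy step squares the error and the on-policy step multiplies
it by a polynomial factor. Their composition contracts once the error is small.
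At infinite temperature the error is zero, and annealing keeps it small.

\subsection{Restarting from the replay buffer}\label{s-reset}

The coverage condition can be dropped if the agent may restart from states it has
stored. In a deterministic environment it can do so by repeating the actions that
led there.

\begin{theorem}\label{t-reset}
Suppose that there is one start state, that the agent may restart from any state
it has seen, and that $\|\psi\|\le1$. For $D\ge1$ there is a number
$\kappa=O(d\log(dDAh))$ with the following property. Define $\zeta$ and $K$ by
(\ref{e-const}). If the heads represent $\beta_1,\ldots,\beta_K$ with tolerance
$\zeta$, in the uniform sense (\ref{e-unif}) and with $\|w_{\beta_k}\|\le D$, then
the guarantee of Theorem~\ref{t-main} can be achieved at expected cost polynomial
in $d$, $A$, $h$, $B$, $L$ and $\log(D/\delta)$.
\end{theorem}

\begin{proof}
Let $\lambda=(\zeta/D)^2$. Choose an integer $\kappa$ with
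$2^\kappa>(1+(\kappa+1)/\lambda)^d$. Since $1/\lambda$ is polynomial in
$\kappa,D,A,h$, there is such a $\kappa$ of the stated size.

Keep a buffer that initially holds the start state. Let
$\Lambda=\lambda I+\sum_c\psi(c)\psi(c)^\top$, summed over the buffer, and call $s$
\emph{covered} if $\psi(s)^\top\Lambda^{-1}\psi(s)\le1$. Every buffer state is
covered. Run the algorithm with $\rho$ uniform on the buffer. In the on-policy
step, average $n$ returns from each buffer state $c$ to get $Z_c$, and set
$\hat w=\Lambda^{-1}\sum_c\psi(c)Z_c$. If a target ever needs the value of an
uncovered state, add that state to the buffer and begin a new attempt from $k=1$.

Each addition at least doubles $\det\Lambda$, so after $j$ additions
$2^j\lambda^d\le(\lambda+j+1)^d$. By the choice of $\kappa$ there are at most
$\kappa$ buffer states and at most $\kappa$ attempts.

Fix one attempt. By Hoeffding's inequality, with the probability used in
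Lemma~\ref{l-value} every $Z_c$ is within $\zeta$ of its mean. In that case
$\sum_c|Z_c-\psi(c)^\top w_\beta|\le\kappa(\Reg+3\zeta)$. At a covered state,
\[
|\psi^\top(\hat w-w_\beta)|
=\Big|\sum_c\psi^\top\Lambda^{-1}\psi(c)\big(Z_c-\psi(c)^\top w_\beta\big)
-\lambda\psi^\top\Lambda^{-1}w_\beta\Big|
\le\kappa(\Reg+3\zeta)+\sqrt\lambda D,
\]
which implies the bound in (\ref{e-value}).

Consider an idealized attempt that never aborts, and that for $k\ge1$ uses
$\psi^\top w_{\beta_k}$ in place of $\hat U_k$ at uncovered states. Its value
estimates obey this bound everywhere, so the induction of Theorem~\ref{t-main}
applies. With probability $1-\delta/\kappa$ its final regret, averaged over the
buffer, is at most $\nu/(6\kappa)$. The regret at the start state is then at most
$1$. The real attempt coincides with the idealized one unless it aborts, and a
union bound over the attempts completes the proof.
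\end{proof}

\section{Skipping temperatures}

One might hope that the intermediate temperatures are a convenience of the proof,
or that the fixed points (\ref{e-pgql}) would serve equally well. In this section
we rule out both. We allow the algorithm a simulator, which on each call returns
a start state or a transition from any chosen state and action. Implied constants
may depend on $\eta_0$.

\begin{theorem}\label{t-lower}
Fix $\eta_0\in[0,1)$. For all large $p$ there is a family of MDPs with two actions
and $h=O(p^3)$, and there are common features $\phi,\psi$ of dimension $O(p^2)$,
such that the following hold in every member. The start distribution covers
$\psi$ with constant $O(p^3)$, and:
\begin{itemize}
\item[(a)] $Q^\star$ is exactly linear in $\phi$.
\item[(b)] The linear heads represent every $\beta\ge0$ outside $(h/16,2h)$ with
tolerance $e^{-p/5}$.
\item[(c)] For every $\beta>0$ and $\eta\le\eta_0$, equation (\ref{e-pgql}) has a
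solution such that $\beta\tilde Q$ and $\beta Q^\pi$ are within $e^{-p/5}$ of
linear functions of $\phi$, and $\beta V^\pi$ satisfies the value condition in
(\ref{e-rep}) with the same tolerance.
\end{itemize}
Nevertheless, any algorithm that makes at most $e^{p/200}$ simulator calls
returns, in some member of the family, a policy with
$\E J(\hat\pi)\le J^\star-1/10$.
\end{theorem}

The features have norm at most $p$, and all the weights have norm at most
$(1+\beta)\,\mathrm{poly}(p)$. So with $\bar\beta=20h$, every hypothesis of
Theorem~\ref{t-main} holds with polynomial constants, except for representation
in the window.

\subsection{Construction}

Set
\[
m=\lceil4p/(1-\eta_0)\rceil+1,\qquad h=112p^2m,\qquad\gamma_0=1-p^{-2},\qquad
\omega=\frac{\gamma-\gamma_0}{1-\gamma_0}=1-\frac{p^2}h .
\]
Define $\tau$ by $\gamma_0(1+\tau)(1-2/p)=1$, and let
\[
c=\frac1{8p^2},\qquad c_0=\frac18\Big(\gamma_0+\frac p{p-2}\Big),\qquad
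R=\frac{2\gamma_0c}\tau,\qquad r_0=\frac{1-\gamma^m}{\omega\gamma^{m-1}} .
\]
For large $p$ we have $2/p\le\tau\le3/p$, $1/(14p)\le R\le1/(8p)$ and
$r_0\le2m/h$.

There is one MDP $\M_\sigma$ for each secret $\sigma\in\{\pm1\}^p$. Call
$u\in\{\pm1\}^p$ \emph{quiet} if $|\sigma^\top u|\le p/8$, and put
\[
v(u)=c\,(\sigma^\top u)^2+c_0\in[1/4,1/2].
\]
A state is a triple $(x,i,\xi)$, and we call $x$ its \emph{position}. At every
step, including the first, $i$ is drawn uniformly from $\{1,\ldots,p\}$ and $\xi$
uniformly from $[-R,R]$, independently of everything else. The actions are
$a=\pm1$. There are three groups of positions.

\paragraph{Rings.}
For $n=1,2$ there are positions $g^n_1,\ldots,g^n_m$. Action $+1$ moves from
$g_j^n$ to $g_{j-1}^n$, and from $g_1^n$ to $g_m^n$ with reward $nr_0$. Action $-1$
moves to an absorbing dead position. All other rewards here are zero.

\paragraph{Waiting rooms.}
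At position $o^n$, $n=1,2$, the reward is $a\xi$. The position stays the same with
probability $\gamma_0/\gamma$, and otherwise becomes $g_m^n$.

\paragraph{Cube.}
At position $u\in\{\pm1\}^p$ the reward is $a\xi$. With probability
$1-\gamma_0/\gamma$ the position becomes $g_m^1$. Otherwise the agent
\emph{enters} $u^{i,a}$, the string $u$ with coordinate $i$ set to $a$. Entering a
quiet string makes it the new position. Entering any other string $u'$ causes an
\emph{exit}, to $o^2$ with probability $v(u')$ and to $o^1$ otherwise.

\medskip
With probability $1/2$ an episode starts by entering a uniformly random string.
Otherwise it starts at one of the other $2m+3$ positions, chosen uniformly.

The value features depend only on the position. They are the indicator of the
cube, the products $u_ju_l$ for $j<l$ (zero off the cube), and the indicators of
the other positions. The features $\phi$ consist of $a\xi$ on the cube and in the
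waiting rooms, $\psi(u^{i,a})$ on the cube, and the indicators of position and
action off the cube. Neither depends on $\sigma$.

Without exits, $\Sigma$ would be diagonal with entries at least $1/(4m+6)$. By
Hoeffding's inequality a random string fails to be quiet with probability at most
$2e^{-p/128}$. Since $\|\psi\|\le p$, we get $\Sigma\succeq I/(8m+12)$ for large
$p$, and hence $\kappa=O(p^3)$.

\subsection{Optimal Q-values}

By the value of a position we mean the average over $i$ and $\xi$. The optimal
value of $g_j^n$ is $n\gamma^{j-m}/\omega$, which lies in $[1,3]$. Since
$\E|\xi|=R/2$, the optimal value of $o^n$ is $p^2R/2+n$. We measure values on the
cube relative to $o^1$, so that an exit from $u$ is worth exactly $v(u)$.

For a function $X$ on the cube and a fixed $u$, define
\[
\bar X_i=\tfrac{\gamma_0}2\big(X(u^{i,+1})+X(u^{i,-1})\big),\qquad
X_i'=\tfrac{\gamma_0}2\big(X(u^{i,+1})-X(u^{i,-1})\big).
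\]
Subtracting the Bellman equation at $o^1$ from the one at $u$ gives the operator
\[
\B X(u)=\E_i\big(\bar X_i+\E_\xi|\xi+X_i'|-R/2\big),
\]
which is a $\gamma_0$-contraction. The construction rests on the identity
\begin{equation}\label{e-quad}
\E_\xi|\xi+y|=\frac R2+\frac{y^2}{2R}\qquad(|y|\le R).
\end{equation}

Let $u$ be quiet, $z=\sigma^\top u$ and $z_i=z-\sigma_iu_i$. Then
\[
\bar v_i=\gamma_0(cz_i^2+c+c_0),\qquad v_i'=\tau R\sigma_iz_i,\qquad
\E_iz_i^2=(1-2/p)z^2+1 .
\]
Also $|v_i'|\le(3R/p)(p/8+1)\le R/2$. Using (\ref{e-quad}) and
$\tau R=2\gamma_0c$,
\[
\B v(u)=\gamma_0(c+c_0)+\gamma_0(1+\tau)c\,\E_iz_i^2
=cz^2+\gamma_0(c+c_0)+\frac{cp}{p-2}=v(u).
\]
Thus entering any string $u$, quiet or not, has optimal relative value $v(u)$. At
every cube state, $Q^\star$ is therefore $a\xi+\gamma_0v(u^{i,a})$ plus a
constant. Since $v$ is linear in $\psi$, this proves (a).

Parts (b) and (c) are proved in appendices~\ref{a-soft} and~\ref{a-pgql}. Both use
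the same two regimes. If the policy fails to go round the rings, the waiting rooms
have almost equal values, and the secret has almost no effect. If it goes round
both rings, the rooms differ by almost exactly $1$, and (\ref{e-quad}) remains
exponentially accurate for a soft maximum, up to a constant. The maximum entropy
solution must pass continuously between the two regimes, by (\ref{e-basic}). The
solutions of (\ref{e-pgql}) need not.

\subsection{Sample complexity}

Let $\M_0$ be the MDP in which every string counts as quiet. Its optimal values
agree with those of $\M_\sigma$ off the cube, and on the cube they equal the value
$b$ of $o^1$. In $\M_\sigma$ these values satisfy the Bellman equation, except that
an exit adds at most $1$. There is at most one exit per episode. So a policy that
starts by entering a string earns at most $b+\E\gamma^{t_*}$, where $t_*$ is the
time of the exit. The optimum from such a start is at least $b+1/4$.

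Draw $\sigma$ uniformly and run the algorithm for $N\le e^{p/200}$ calls. Then run
its output for one episode, stopped with probability $1-\gamma$ before each step.
Let $q$ be the probability that an exit occurs anywhere in this experiment. Half
of the episodes start by entering a string, so
\[
J^\star-\E J(\hat\pi)\ge1/8-q .
\]
Until the first exit, the experiment can be coupled exactly with the same
experiment in $\M_0$. There the strings entered are independent of $\sigma$, and
their expected number is at most $N+h+1$. Hence $q\le2(N+h+1)e^{-p/128}$, which is
below $1/40$ for large $p$. The bound holds on average over $\sigma$, and so for
some $\sigma$. This proves the last claim of Theorem~\ref{t-lower}.

\section{Conclusions}

We asked when the ability to represent a regularized fixed point makes it
learnable. With the entropy in the return, representing the whole path of fixed
points is sufficient, and the path can be followed by combining on-policy returns
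with off-policy one-step updates. Representing all but one window of the path is
not sufficient. Neither is representing a fixed point of A3C or PGQL at every
temperature.

The positive results concern the modified algorithm of \S4 with a linear value
head, and we have not optimized their exponents. The fixed points in
Theorem~\ref{t-lower}(c) form a discontinuous family. We do not know whether a
continuous representable family of solutions to (\ref{e-pgql}) would suffice, or
whether coverage and restarts can both be dispensed with.

\appendix

\section{Smoothness in the temperature}\label{a-small}

Here we prove Proposition~\ref{p-small}. All norms are sup norms. Fix $\beta$, let
$\pi=\pi_\beta$, and let $r^\pi$ and $P^\pi$ be the reward and transition kernel
under $\pi$. For real $t$, equation (\ref{e-soft}) shows that
$D=U_{\beta+t}-U_\beta$ is the unique bounded real solution of
\[
D(s)=\log\sum_a\pi(s,a)e^{x(s,a)},\qquad x=tr+\gamma PD .
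\]
With $N(x)=\log\E_\pi e^x-\E_\pi x$, this reads
\[
D=\Phi_t(D):=(I-\gamma P^\pi)^{-1}\big(tr^\pi+N(tr+\gamma PD)\big).
\]
For complex $x$ with $\|x\|\le1/4$, the series for the exponential and the
logarithm give $\|N(x)\|\le2\|x\|^2$. Let $b=1/(64h)$. By Cauchy's estimate, $N$
is $16b$-Lipschitz on $\|x\|\le2b$.

Now let $t$ be complex with $|t|\le t_0=b/(2h)$. On the ball $\|D\|\le b$ we have
$\|x\|\le2b$, so $\|\Phi_t(D)\|\le h(t_0+8b^2)\le b$, and $\Phi_t$ has Lipschitz
constant at most $16hb=1/4$. Its iterates from $0$ are holomorphic in $t$, are
real for real $t$, and converge uniformly. So for each $s$, the function
$U_{\beta+t}(s)-U_\beta(s)$ extends holomorphically to $|t|<t_0$ and is bounded
there by $1$. Its Taylor polynomial of degree $\lceil\log_2(1/\zeta)\rceil$ has
error at most $\zeta$ on $|t|\le t_0/2$.

Cover $[0,\bar\beta]$ by $O(1+\bar\beta h^2)$ such intervals. The functions
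$U_\beta$ at their centers, together with the Taylor coefficients, are the
required features.

\section{Maximum entropy values of the hard problems}\label{a-soft}

Here we prove Theorem~\ref{t-lower}(b). In this appendix and the next we use the
bound
\begin{equation}\label{e-edge}
|\E\chi(\xi+y)-\E\chi(\xi)|\le\sup_{R/4\le|x|\le2R}|\chi(x)|
\qquad(|y|\le3R/4).
\end{equation}
It holds for any locally bounded measurable $\chi$, because the difference equals
$\frac1{2R}\big(\int_R^{R+y}\chi-\int_{-R}^{-R+y}\chi\big)$.

\paragraph{Rings.}
Fix a ring and read its indices cyclically. Let $r_1=nr_0\le4m/h$, let $r_j=0$ for
$j=2,\ldots,m$, and let $q_j^\star\in[1,3]$ be the optimal values. The dead
position has $U_\beta=0$. The values $X_j\ge0$ of $U_\beta$ on the ring satisfy
\[
X_j=\log\tfrac12\big(1+e^{\beta r_j+\gamma X_{j-1}}\big).
\]

Suppose that $\beta\le h/16$. Then $e^{X_1}\le e^{m/4}e^{X_m}$, and
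$e^{X_j}-1\le\frac12(e^{X_{j-1}}-1)$ for $j\ge2$. Hence
$1-e^{-X_m}\le2^{1-m}e^{m/4}$. Since $m>4p$, this gives $X_m\le e^{-p}$.

Suppose that $\beta\ge2h$. Then $\beta q_j^\star-h\log2$ satisfies the recursion up
to an error of at most $e^{-h}$, and so is within $he^{-h}$ of $X_j$.

Let $\iota=0$ in the first case and $\iota=1$ in the second. For large $p$ we have
shown that
\begin{equation}\label{e-rings}
|U_\beta(g_m^2)-U_\beta(g_m^1)-\iota\beta/\omega|\le e^{-p}.
\end{equation}

\paragraph{Cube.}
The position values of $U_\beta$ are the fixed point of (\ref{e-soft}) averaged
over $i$ and $\xi$. This is a $\gamma$-contraction on the quiet strings and the
positions off the cube. Let
\[
b_\beta=p^2\E\log\cosh(\beta\xi)+\omega U_\beta(g_m^1).
\]
Consider the candidate that is exact on the rings and the dead position, and that
equals $b_\beta$ at $o^1$, $b_\beta+\iota\beta$ at $o^2$, and
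$b_\beta+\iota\beta v(u)$ at a quiet $u$. Entering any string $u$ then has
candidate value $b_\beta+\iota\beta v(u)$.

The residual of the candidate is zero at $o^1$, and at most $e^{-p}$ at $o^2$ by
(\ref{e-rings}). At a quiet string it is zero if $\iota=0$. If $\iota=1$, write
$\log\cosh(\beta x)=\beta|x|-\log2+\chi(x)$ with $\chi(x)=\log(1+e^{-2\beta|x|})$.
Because $\B v=v$, the residual is $\E(\chi(\xi+v_i')-\chi(\xi))$. By
(\ref{e-edge}) its size is at most $e^{-\beta R/2}\le e^{-p}$.

The candidate is therefore within $he^{-p}$ of the true position values. It is
linear in $\psi$, and its backup is linear in $\phi$ at every state and action.
Centering at most doubles the error, and $2he^{-p}\le e^{-p/5}$ for large $p$.

\section{PGQL fixed points of the hard problems}\label{a-pgql}

Here we prove Theorem~\ref{t-lower}(c). Given functions $V$ and $M$ of the
position, set
\[
Y=(1-\eta)V+\eta M,\qquad\tilde Q=r+\gamma PY,\qquad\pi=\softmax(\beta\tilde Q).
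\]
Suppose that, at every quiet string and every position off the cube,
\[
V=\E_{i,\xi}\sum_a\pi\,(r+\gamma PV),\qquad M=\E_{i,\xi}\max_a\tilde Q .
\]
Then $Q^\pi=r+\gamma PV$ and $\T^\star\tilde Q=r+\gamma PM$, so (\ref{e-pgql})
holds. We solve this finite system on the rings, then in the waiting rooms, and
then on the cube. Now let $\iota=0$ if $\beta\le14p^2$ and $\iota=1$ otherwise. Put
$\epsilon=e^{-p}$ if $\iota=0$, and $\epsilon=e^{-\beta R/4}\le e^{-p/4}$ if
$\iota=1$.

\paragraph{Rings.}
Keep the notation $r_j,q_j^\star$ of appendix~\ref{a-soft}. Given probabilities
$\pi_j$ of advancing, define $q_j$ and $x_j$ by the cyclic linear equations
\[
q_j=r_j+\gamma\pi_{j-1}q_{j-1},\qquad
x_j=r_j+\gamma\big((1-\eta)\pi_{j-1}q_{j-1}+\eta x_{j-1}\big).
\]
We have $q_j\ge0$ and $x_j-q_j\ge\eta\gamma(x_{j-1}-q_{j-1})$, so $q_j\le x_j$.
Hence $x_j\le r_j+\gamma x_{j-1}$, and so $x_j\le q_j^\star$. Leaving the ring is
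worth zero. A fixed point of the continuous map
$\pi_j\mapsto1/(1+e^{-\beta x_j})$ therefore solves the system on the ring, with
$V=\pi_jq_j$ and $M=x_j$.

Let $\iota=0$ and $\pi\in[1/2,3/4]^m$. Then $x_j\le r_j+\lambda x_{j-1}$, where
$\lambda=1-(1-\eta)/4$ satisfies $\lambda^{m-1}\le e^{-p}$. Thus
\[
x_j\le2r_1\lambda^{j-1}\le\lambda^{j-1}/(14p^2).
\]
So $0\le\beta x_j\le1$, and the box is mapped into itself. Brouwer's theorem gives
a solution with $V,M\in[0,e^{-p}]$ at $g_m^n$.

Let $\iota=1$ and $\pi\in[1-e^{-\beta/2},1]^m$. Then
$q_j^\star-q_j\le3he^{-\beta/2}\le1/2$. So $x_j\ge1/2$, and again the box is mapped
into itself. This gives a solution in which $V$ and $M$ at $g_m^n$ are within
$4he^{-\beta/2}\le\epsilon/2$ of $n/\omega$.

\paragraph{Waiting rooms.}
For $X=V,M,Y$, let $\Delta_X=X(g_m^2)-X(g_m^1)$ and $D_X=X(o^2)-X(o^1)$. We have
shown that $|\Delta_X-\iota/\omega|\le\epsilon$. In both rooms
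$\pi\propto e^{\beta a\xi}$, so the system there is linear, and
\[
D_V=(\gamma-\gamma_0)\Delta_V+\gamma_0D_V,\qquad
D_M=(\gamma-\gamma_0)\Delta_Y+\gamma_0D_Y .
\]
It follows that $D_V$ and $D_M$ are within $\epsilon$ of $\iota$.

\paragraph{Cube.}
Measure $V$, $M$ and $Y$ relative to their values at $o^1$. On strings that are not
quiet, define them by the value of the exit, $X(u)=v(u)D_X$. At a quiet string the
system is
\begin{equation}\label{e-cube}
M=\B Y,\qquad
V=\E_{i,\xi}\big(\bar V_i+(\xi+V_i')\tanh(\beta(\xi+Y_i'))
-\xi\tanh(\beta\xi)\big).
\end{equation}
We show that the right sides preserve the box $|V-\iota v|\le\epsilon$,
$|M-\iota v|\le\epsilon$. The exit values already satisfy these bounds. For $M$ the
claim is immediate, because $\B$ is a contraction that fixes both $0$ and $v$ on
quiet strings.

Let $\iota=0$. The terms of (\ref{e-cube}) that involve $V$ contribute at most
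$|\bar V_i|+|V_i'|\le\gamma_0\epsilon$. The function
$y\mapsto\E\xi\tanh(\beta(\xi+y))$ is even, and its second derivative is bounded by
$R\beta^2$. The new $|V|$ is therefore at most
$\gamma_0\epsilon+R\beta^2\epsilon^2$, which is at most $\epsilon$ for large $p$.

Let $\iota=1$. Then $|V_i'|,|Y_i'|\le R/2+\epsilon\le3R/4$. If $\tanh(\beta x)$ is
replaced by $\mathrm{sign}(x)$, then by (\ref{e-quad}) and
$\E\,\mathrm{sign}(\xi+y)=y/R$, the right side for $V$ becomes
\[
\E_i\Big(\bar V_i+\frac{V_i'Y_i'}R-\frac{Y_i'^2}{2R}\Big)
=\B V-\E_i\frac{(V_i'-Y_i')^2}{2R}.
\]
To bound the error of the replacement, let $t(x)=\tanh(\beta x)-\mathrm{sign}(x)$.
This function is odd, and $|t(x)|\le2e^{-2\beta|x|}$. Applying (\ref{e-edge}) to
$xt(x)$ and to $t(x)$ bounds the error by
$(4R+4\epsilon)e^{-\beta R/2}\le\epsilon^2$. The new $|V-v|$ is therefore at most
$\gamma_0\epsilon+2\epsilon^2/R+\epsilon^2$, which is at most $\epsilon$ for large
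$p$.

In both cases Brouwer's theorem gives a solution in the box. On the cube,
$\tilde Q$ and $Q^\pi$ are then within $\epsilon$ of
$a\xi+\iota\gamma_0v(u^{i,a})$ plus a constant. The position values of $V^\pi$ at
quiet strings are within $\epsilon$ of $\iota v$ plus a constant. Off the cube all
three are exactly linear in the features. Finally,
$\beta\epsilon\le14p^2e^{-p/4}\le e^{-p/5}$ for every $\beta$ once $p$ is large,
which proves (c).

\end{document}
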